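# Online Fair Allocations with Few Values: Polynomial Envy for Any Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible items arrive one at a time, and each must be given at once and for good to one of $n$ agents. We study additive valuations in which each agent uses at most $k$ distinct real values, of any sign and magnitude and unknown in advance. We give a deterministic online algorithm whose allocation is envy-free up to $n^{O(1)}k^4$ items after every round. The previous bound independent of the number of items was $\lceil k^n/2\rceil$. For values in $[-1,1]$, we keep the envy below $n^{O(1)}k^2$, and we show that the factor $k^2$ is necessary for deterministic algorithms that allocate every item. Numerical values are essential: for $k\ge4$, such an algorithm needs $k^{\Omega(\log n)}$ removals if it sees only which of her $k$ levels each agent assigns to a good. The positive result extends, with a factor $\frac12$, to monotone submodular valuations with at most $k$ marginal values per agent.

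## 1 Introduction

In offline fair division, envy-freeness up to one item (EF1) is always attainable for additive valuations. The picture changes when items must be handed out as they appear, as with donations to a food bank. EF1 survives for binary valuations [1]. For arbitrary values in $[0,1]$, however, an adversary can force envy that grows polynomially with the number of items [7, 13]. This paper concerns the ground between these cases.

(*Online Fair Division with Few Values*) There are $n$ agents and an unknown number of items. Each agent rates items on a personal scale of at most $k$ numbers. The ratings of an item are revealed on arrival, and the item must then be allocated irrevocably. Fairness is required after every round.

Wang and Wei [16] obtain tight approximations of EF1 for two agents with two values each. They also show that the three values $\epsilon,1,1/\epsilon$ rule out every approximation of EF1, and they identify envy cycles among more than two agents as the obstacle to extending their method.

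From three values onward, we must therefore allow the removal of more than one item. A number independent of the horizon suffices, since one can run a separate round robin for each of the $k^n$ value vectors. But this number is exponential in $n$. We ask:

> *Can a deterministic online algorithm be envy-free up to polynomially many items in $n$ and $k$, whatever the values are and however long the input runs?*

### 1.1 Our Contributions

The answer is yes, provided that the algorithm sees the numerical values. Table 1 lists the results.

| Valuations | Algorithm sees | Quantity | LB | UB |
|---|---|---|---|---|
| Additive, $k$ values in $[-1,1]$ | values | envy | $k^2/6$ (Thm 3) | $O(n^{23}k^2)$ (Thm 2) |
| Additive, $k$ real values | values | $c$ in EF$c$ | $k^2/6$ (Thm 3) | $O(n^{25}k^4)$ (Thm 4) |
| Additive goods, $k\ge4$ values | levels | $c$ in EF$c$ | $k^{\Omega(\log n)}$ (Thm 1) | $k^n$ (round robin) |
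| Monotone submodular, $k$ marginal values | marginals | $c$ in $\frac12$-EF$c$ | – | $O(n^{25}k^4)$ (Cor 1) |

*Table 1. LB: lower bound for deterministic algorithms that allocate every item. UB: upper bound.*

- For additive valuations with at most $k$ values per agent, we maintain envy-freeness up to $n^{O(1)}k^4$ items. This covers goods, chores and mixtures of them. The bound does not depend on the sizes of the values or on the gaps between them. The algorithm knows only $n$, uses no buffer or lookahead, and runs in polynomial time on rational inputs.
- For values in $[-1,1]$, the optimal worst-case envy of a deterministic algorithm that allocates every item is $\Theta(k^2)$ for every fixed $n\ge2$.
- No bound polynomial in $n$ and $k$ is possible for such algorithms if they see only levels. This contrasts with the offline setting, where picking in turns gives EF1 for goods from rankings alone.

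The exponents of $n$ are large and have not been optimized, so the improvement over $k^n$ is asymptotic.

### 1.2 Related Work

**Online fair allocation.** For two values per agent, Amanatidis et al. [2] give tight maximin share guarantees, and obtain EF2 with a lookahead of $n-1$ items. For $k$ values, Amanatidis et al. [3] maintain EF1 with a buffer of $(n-1)k$ items, in which an item may wait indefinitely. Their algorithm needs only rankings.

Without these aids, the horizon-independent guarantees we know of treat each value vector separately. Choi, Li and Teh [8] obtain EF$\lceil q/2\rceil$ for $q$ distinct vectors, and here $q$ can be $k^n$. Kulkarni et al. [15] obtain envy-freeness with subsidy $n^2k^n$. Kahana et al. give a guarantee for a known finite value set in which the number of removals grows with the number of items; see [9, Section 1.2].

**Balancing games and online learning.** Our lower bounds examine the faces of the set of reachable states, an idea from Bárány's work on vector balancing games [5, 6]. Our algorithm uses the stationary distribution of a matrix of pairwise weights, as do algorithms for internal regret [10, 14]. It lets agents bid their values times personal multipliers, as in pacing [11]. The new ingredient is a potential function with polynomially many creases, which removes the second-order loss that smooth potentials accumulate over time.

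## 2 Preliminaries

Let $[s]=\{1,\dots,s\}$ and let $N=[n]$, $n\ge2$, be the agents. Item $e_t$ arrives in round $t$. Except in Section 3.4, agent $i$ has an additive valuation $v_i$ with $v_i(e)\in\mathbb R$. The items are *goods* if all values are nonnegative and *chores* if all are nonpositive. The valuations are *personalized $k$-valued* if, for each $i$, the numbers $v_i(e)$ take at most $k$ distinct values.

An allocation $(A_1,\dots,A_n)$ consists of disjoint bundles of arrived items. It is *complete* if every arrived item is allocated. An allocation of goods is *non-wasteful* if every allocated good has positive value to its owner and every discarded good is worthless to all agents. The *envy* of $i$ toward $j$ is
$$x_{ij}=v_i(A_j)-v_i(A_i).$$

**Deterministic online algorithms.** An algorithm chooses the owner of $e_t$ from the input up to round $t$. A guarantee must hold after every round of every input. It therefore also holds when the input is chosen in response to earlier decisions. A *history* is a finite input together with the allocation that the algorithm produces on it.

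## 3 Allocation of Goods and Chores

**Definition 1 (Envy-freeness up to $c$ items).** An allocation is EF$c$ if for all $i\ne j$ there is a set $X$ of at most $c$ items with $v_i(A_i\setminus X)\ge v_i(A_j\setminus X)$. An allocation of goods is $\frac12$-EF$c$ if for all $i\ne j$ there is such a set with $v_i(A_i)\ge\frac12v_i(A_j\setminus X)$.

For goods we may take $X\subseteq A_j$, and for chores $X\subseteq A_i$.

### 3.1 The Impossibility for Ordinal Algorithms

An *ordinal* algorithm sees only a level in $[k]$ for each agent and each good. It guarantees EF$c$ if its allocations are EF$c$ for all positive values that increase strictly with the level.

**Theorem 1.** *Let $k\ge4$ and $m=\lfloor\sqrt k\rfloor$. If a deterministic ordinal algorithm maintains a complete EF$c$ allocation of goods, then*
$$c\ \ge\ \frac12\left(\frac{m^2}{2m-1}\right)^{\lfloor\log_2(n-1)\rfloor}.$$
*Thus, as $n$ grows, $c=\Omega(n^{0.41})$ for $k=4$, and $c\ge k^{\Omega(\log n)}$ in general.*

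*Proof.* Let $x_{i\ell j}$ be the number of goods in $A_j$ that have level at least $\ell$ for $i$, minus the number of such goods in $A_i$. Letting $i$'s values tend to the indicator of "level at least $\ell$" gives $x_{i\ell j}\le c$ in every history. The case $\ell=1$ shows that bundle sizes differ by at most $c$.

*Types.* Let $h=\lfloor\log_2(n-1)\rfloor$. Fix a knockout tournament on agents $1,\dots,2^h$, including its winners, and number the matches stage by stage. Suppose that $i$ loses match $u$ to $j$. Define the following functions of a history:
$$g_{2u-1}=|A_i|-|A_n|,\qquad g_{2u}=|A_i|-|A_j|.$$
A *type* is a string $d$ of digits in $\{0,\dots,m-1\}$, two for each match. A good of type $d$ has level $1+md_{2u-1}+d_{2u}$ for the loser of match $u$. It has level $1$ for agents who lose no match.

Fix an integer $K>2cm^2+1$. For match $u$ as above and each $\ell\in\{2,\dots,m^2\}$, form the term $K^{-(2u-1)}x_{i\ell n}$ if $\ell\equiv1\pmod m$, and $K^{-2u}x_{i\ell j}$ otherwise. Let $Z$ be the sum of all these terms over all matches, and put
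$$Z_d=Z+\sum_rK^{-r}\kappa_r(d)\,g_r,$$
where $\kappa_{2u-1}(d)=d_{2u-1}$ and $\kappa_{2u}(d)=(m-1)d_{2u-1}+d_{2u}$.

These two coefficients count the thresholds $\ell$ of each kind that a good of type $d$ reaches. If it reaches $\ell$, it leaves $x_{i\ell p}+|A_i|-|A_p|$ unchanged for every $p$. Otherwise it leaves $x_{i\ell p}$ unchanged. So a good of type $d$ does not change $Z_d$, whoever receives it.

The function $Z_d$ is bounded above and its values have a common denominator. Hence the set $F_d$ of histories maximizing it is nonempty. This set is closed under appending goods of type $d$.

*Ordering.* Suppose that $d$ and $d'$ first differ at position $r$, with $d_r>d'_r$. For $S\in F_d$ and $S'\in F_{d'}$, adding the two optimality inequalities gives
$$\sum_pK^{-p}\bigl(\kappa_p(d)-\kappa_p(d')\bigr)\bigl(g_p(S)-g_p(S')\bigr)\ge0.$$
The terms with $p<r$ vanish. Those with $p>r$ total at most $2cm^2K^{-r}/(K-1)<K^{-r}$ in absolute value. Since $\kappa_r(d)-\kappa_r(d')\ge1$ and $g_r$ is an integer,
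$$g_r(S)\ge g_r(S').\tag{1}$$

*Choosing the digits.* Given a prefix of digits, consider the union of $F_d$ over all types extending it. The *width* of agent $j$ is the maximum minus the minimum of $|A_j|-|A_n|$ on this union. Widths start at most $2c$ and do not increase as the prefix grows. The width of $j\ne n$ is always at least $1$, because repeating a single type must eventually give $j$ a good.

Suppose the digits before match $u$ are fixed, and its players $i,j$ have width at most $\omega$. By (1), the $m$ choices of $d_{2u-1}$ give ordered ranges of $|A_i|-|A_n|$. Choose one for which $i$ has width at most $\omega/m$.

For each choice $d_{2u}=p$, let $a_p$ and $b_p$ be the minimum and maximum of $|A_j|-|A_n|=g_{2u-1}-g_{2u}$. By (1), $b_{p+1}\le a_p+\omega/m$. Therefore
$$\sum_{p=0}^{m-1}(b_p-a_p)\le b_0-a_{m-1}+\frac{(m-1)\omega}m\le\frac{2m-1}m\,\omega .$$
Some choice thus leaves $j$ with width at most $(2m-1)\omega/m^2$. After $h$ stages, the champion's width lies between $1$ and $2c\,((2m-1)/m^2)^h$. $\square$

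### 3.2 Additive Personalized $k$-valued Valuations in $[-1,1]$

**Theorem 2.** *For additive personalized $k$-valued valuations with values in $[-1,1]$, the Stationary-Bidding Algorithm (Algorithm 1) maintains a complete allocation with envy $O(n^{23}k^2)$. It knows only $n$. An item that someone values positively goes to an agent who values it positively. On rational inputs, each round takes time polynomial in the length of the input so far.*

Let $E$ be the set of ordered pairs of distinct agents, which we call arcs, and let $W=[0,1]^E$. Giving an item with value vector $v$ to $j$ adds a vector $\Delta_j(v)$ to $x\in\mathbb R^E$. For each $i\ne j$, this vector has entry $v_i$ at $(i,j)$ and $-v_j$ at $(j,i)$. Its other entries are zero.

Call $w\in\mathbb R^E$ *positive* if all its entries are. Let $\pi(w)$ be the stationary distribution of the continuous-time Markov chain with rates $w$, so that $\sum_l\pi_lw_{lm}=\pi_m\sum_lw_{ml}$ for all $m$. The Markov chain tree theorem [4] states that $\pi_j=P_j/\sum_lP_l$. Here $P_j$ is the sum, over spanning trees directed toward $j$, of the product of the $n-1$ arc weights.

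The algorithm starts from the identity
$$\langle\Delta_j(v),w\rangle=\sum_{i\ne j}w_{ij}\Bigl(v_i-v_j\frac{\pi_i(w)}{\pi_j(w)}\Bigr).$$
If $j$ maximizes $v_j/\pi_j(w)$, every summand is nonpositive. Moreover, each summand depends on only two coordinates of $v$. So at most $n^2k^2$ functions of $w$ occur, although there are $k^n$ value vectors. We build a convex potential with a crease for each of them. The summands are too curved when $\pi_j$ is small relative to $|v_j|$, and in that case we first add a constant to all weights.

Write $w+\alpha$ for $w$ with $\alpha$ added to every entry, and let
$$D(w,w')=\sum_{(l,m)\in E}\bigl(\sqrt{w_{lm}}-\sqrt{w'_{lm}}\bigr)^2.$$
Then $\sqrt D$ is a metric. For $\alpha,\alpha'\ge0$, we have $D(w+\alpha,w'+\alpha)\le D(w,w')$ and $D(w+\alpha,w+\alpha')\le n^2|\alpha-\alpha'|$. We use the constants
$$M=8n^2,\qquad\delta=\frac1{4000n^4},\qquad\theta_s=2n^2(1+s\delta),\qquad\Lambda=\frac{800n^5M}{\delta^2}.$$

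#### 3.2.1 Three Lemmas on Stationary Distributions

**Lemma 1.** *For positive $w,w'\in W$, $\alpha>0$ and $j\in N$:*

- *(a) $\pi_j(w+1)\ge1/(2n)$;*
- *(b) $\pi_j(w+\alpha/2)\ge\pi_j(w+\alpha)/2$;*
- *(c) $|\ln\pi_j(w+\alpha)-\ln\pi_j(w'+\alpha)|\le2n\sqrt{D(w,w')/\alpha}$.*

*Proof.* Let $Q$ be the generator of the chain with rates $w$. As row vectors, $\pi(w+\alpha)(n\alpha I-Q)=\alpha\mathbf1$. Coordinate $j$ gives $\pi_j(w+\alpha)(n\alpha+n-1)\ge\alpha$, which implies (a).

Next, $\pi(w+\alpha/2)(n\alpha I-Q)\ge(\alpha/2)\mathbf1$. The matrix $(n\alpha I-Q)^{-1}=\int_0^\infty e^{-n\alpha\tau}e^{\tau Q}\,d\tau$ is nonnegative, so (b) follows.

Finally, $y\mapsto\ln(y^2+\alpha)$ is $\alpha^{-1/2}$-Lipschitz. So the logarithms of corresponding entries of $w+\alpha$ and $w'+\alpha$ differ by at most $\sqrt{D(w,w')/\alpha}$. The tree theorem gives (c). $\square$

The next lemma finds a shift at which the highest bid jumps across a whole interval of thresholds.

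**Lemma 2.** *Let $w\in W$ be positive, let $v\in[-1,1]^n$, and put $\rho(\alpha)=\max_iv_i/\pi_i(w+\alpha)$. If $\rho(0)>M$, there are $s\in[1/\delta]$ and $\alpha\in\{\frac12,\frac14,\dots\}$ such that*
$$\theta_s\le\rho(\alpha)\le M,\qquad\rho(\beta)\le\theta_{s-1}\quad\text{for all }\beta\in\{2\alpha,4\alpha,\dots,1\}.\tag{2}$$

*Proof.* For agents with $v_i>0$ and integers $p\ge0$, let
$$y_{i,p}=\log_2\frac{v_i}{2n^2\pi_i(w+2^{-p})},\qquad y_p=\max_iy_{i,p}.$$
Lemma 1 gives $y_0<0$ and $y_p\le y_{p-1}+1$. By continuity, $y_p>1$ for large $p$. Let $z_p$ be $\max_{q\le p}y_q$ clipped to $[0,1]$. The increments $\zeta_p=z_p-z_{p-1}$ sum to $1$. We show that $\sum_p\sqrt{\zeta_p}\le36n^2$.

If $\zeta_p>0$, then $0<y_p<2$, and an agent $i$ attaining $y_p$ has a *step* $y_{i,p}-y_{i,p-1}\ge\zeta_p$. By the tree theorem, $\pi_i(w+\alpha)$ is a ratio of two polynomials in $\alpha$ of degree at most $n-1$, neither with a positive root.

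*Steps of size at least $\frac12$.* Such a step strictly crosses one of the eight levels $0,\frac14,\dots,\frac74$. A nonconstant ratio of this degree takes each value at most $n-1$ times. So there are at most $8n^2$ such $p$, and they contribute at most $8n^2$.

*Smaller steps.* Let $\|\cdot\|_{\mathbb Z}$ denote the distance to the nearest integer. Put $\alpha=2^{-(p-1)}$. The step is a signed sum of the numbers
$$\lambda=\log_2\left|\frac{\alpha/2-\xi}{\alpha-\xi}\right|$$
over the at most $2n$ complex roots $\xi$ of the two polynomials. Let $\mu=\min\{\alpha/|\xi|,|\xi|/\alpha\}$, with $\mu=0$ if $\xi=0$. If $\mu\le\frac14$, then either the fraction or twice the fraction is within $4\mu/3$ of $1$. Hence $\|\lambda\|_{\mathbb Z}\le4\mu$, and this bound is trivial if $\mu>\frac14$.

For each root, two geometric series give $\sum_p\sqrt{4\mu}\le4/(1-2^{-1/2})<14$. The function $\sqrt{\|\cdot\|_{\mathbb Z}}$ is subadditive, and a step in $(0,\frac12)$ equals its distance to $\mathbb Z$. So the smaller steps contribute at most $28n^2$.

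It follows that some $\zeta_p\ge(36n^2)^{-2}$. The interval $[2^{z_{p-1}},2^{z_p}]\subseteq[1,2]$ then has length at least $\zeta_p\ln2\ge2\delta$. It contains $1+(s-1)\delta$ and $1+s\delta$ for some $s\in[1/\delta]$. Since $z_p\le y_p<2$ and $y_q\le z_{p-1}$ for $q<p$, the shift $\alpha=2^{-p}$ satisfies (2). $\square$

For $i\ne j$, let $f_{ij}(w)=w_{ij}\pi_i(w)/\pi_j(w)$. The main estimate bounds the error of a linear approximation to $f_{ij}$. It holds however small the individual weights are.

**Lemma 3.** *For every positive $w\in\mathbb R^E$ and $j\in N$, there are vectors $\gamma^{ij}(w)\in\mathbb R^E$, $i\ne j$, such that:*

- *(a) $\langle\gamma^{ij}(w),w\rangle=f_{ij}(w)$ and $\|\gamma^{ij}(w)\|_\infty\le1/\pi_j(w)$;*
- *(b) $\sum_{i\ne j}\gamma^{ij}(w)$ is the indicator vector of the arcs leaving $j$;*
- *(c) $|\langle\gamma^{ij}(w),w'\rangle-f_{ij}(w')|\le11n\,D(w,w')/\pi_j(w)$ for every positive $w'$.*

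*Proof.* Put $U=1/\pi_j(w)$, $u=U\pi(w)$ and $q_{lm}=u_lw_{lm}$. Then $u_j=1$, every $u_l\le U$, and $q$ is a circulation.

Let $h_j=0$. For $l\ne j$, let $h_l$ be the probability that the chain started at $l$ first enters $j$ along the arc $(i,j)$. Define
$$y_{lm}=h_m+\mathbf1[(l,m)=(i,j)]\in[0,1],\qquad\eta_{lm}=y_{lm}-h_l,\qquad\gamma^{ij}_{lm}=u_l\eta_{lm}.$$
Conditioning on the first jump gives
$$\sum_mw_{lm}\eta_{lm}=0\qquad(l\ne j).\tag{3}$$
As $q$ is a circulation, $\sum q_{lm}\eta_{lm}=q_{ij}$. Together with $|\eta_{lm}|\le1$, this proves (a). Summed over $i$, the numbers $y_{lm}$ give $1$ and the numbers $h_l$ give $\mathbf1[l\ne j]$. This proves (b).

For (c), use primes for the objects defined by $w'$, and write $D=D(w,w')$. Let $g=h-h'$, so that $g_j=0$, $|g_l|\le1$ and $\eta_{lm}-\eta'_{lm}=g_m-g_l$. Put
$$\mathcal E=\sum q_{lm}(g_m-g_l)^2.$$

*Step 1.* We claim that
$$\sum q_{lm}\,g_l^2\,\eta_{lm}^2\le(n-1)\mathcal E.\tag{4}$$
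Let $S\subseteq N\setminus\{j\}$, and let $q(\partial S)$ be the flow on arcs leaving $S$. By (3),
$$\sum_{l\in S}\sum_mq_{lm}\eta_{lm}^2=\sum_{l\in S}\sum_mq_{lm}(y_{lm}^2-h_l^2)\le q(\partial S).$$
For the inequality, note that arcs inside $S$ have $y_{lm}=h_m$. By flow conservation, their positive terms total at most $\sum_{l\in S}\sum_mq_{lm}h_l^2$.

Let $0=\tau_0<\tau_1<\cdots$ be the distinct values of $|g|$, and let $S_r=\{l:|g_l|\ge\tau_r\}$ for $r\ge1$. By Cauchy–Schwarz, $g_l^2\le(n-1)\sum_{r:\,l\in S_r}(\tau_r-\tau_{r-1})^2$. So the left side of (4) is at most
$$(n-1)\sum_r(\tau_r-\tau_{r-1})^2q(\partial S_r).$$
For an arc $(l,m)$, the gaps $\tau_r-\tau_{r-1}$ of the sets that it leaves sum to at most $|g_l-g_m|$. This proves (4).

*Step 2.* With $\sigma=|\sqrt{w'_{lm}}-\sqrt{w_{lm}}|$, we have $|w'_{lm}-w_{lm}|\le2\sigma\sqrt{w_{lm}}+\sigma^2$. So for any $Y\in\mathbb R^E$, Cauchy–Schwarz gives
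$$\Bigl|\sum u_l(w'_{lm}-w_{lm})Y_{lm}\Bigr|\le2\sqrt{UD}\Bigl(\sum q_{lm}Y_{lm}^2\Bigr)^{1/2}+UD\,\|Y\|_\infty.\tag{5}$$
Flow conservation, followed by (3) for both $w$ and $w'$, yields
$$\mathcal E=-2\sum q_{lm}\,g_l(g_m-g_l)=-2\sum u_l(w'_{lm}-w_{lm})\,g_l\eta'_{lm}.$$
Apply (5) to $Y_{lm}=g_l\eta'_{lm}=g_l\eta_{lm}-g_l(g_m-g_l)$. Here $\|Y\|_\infty\le1$, and (4) gives
$$\Bigl(\sum q_{lm}Y_{lm}^2\Bigr)^{1/2}\le(\sqrt{n-1}+1)\sqrt{\mathcal E}\le n\sqrt{\mathcal E}.$$
Thus $\mathcal E\le4n\sqrt{UD\,\mathcal E}+2UD$, and so $\sqrt{\mathcal E}\le5n\sqrt{UD}$.

*Step 3.* By (a) and (3) for $w'$, and since $u_j=u'_j=1$,
$$f_{ij}(w')=\sum_mw'_{jm}\eta'_{jm}=\sum u_lw'_{lm}\eta'_{lm}.$$
Using flow conservation once more,
$$\langle\gamma^{ij}(w),w'\rangle-f_{ij}(w')=\sum u_lw'_{lm}(g_m-g_l)=\sum u_l(w'_{lm}-w_{lm})(g_m-g_l).$$
By (5), its absolute value is at most $2\sqrt{UD\,\mathcal E}+2UD\le11nUD$. $\square$

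#### 3.2.2 The Stationary-Bidding Algorithm

Let $H(w)=D(w,\mathbf1)$. On $W$, this function is strictly convex, nonincreasing in each coordinate, and between $0$ and $n^2$. Let $T_{\bar w}$ be its tangent plane at a positive $\bar w\in W$. Then
$$H(w)-T_{\bar w}(w)=\sum\frac{(\sqrt{w_{lm}}-\sqrt{\bar w_{lm}})^2}{\sqrt{\bar w_{lm}}}\ge D(w,\bar w).\tag{6}$$

Let $V_i$ be the set of values that agent $i$ has reported so far. A *label* is a tuple $(i,j,a,b,s)$ with $i\ne j$, $a\in V_i\cup\{2n\}$, $b\in V_j$ and $s\in\{0,\dots,1/\delta\}$. The set $R$ of labels has size $O(n^6k^2)$.

Each label $r$ has a list of affine functions, initially empty. Let $G_r$ be the pointwise maximum of $\Lambda H$ and the functions in this list. Define
$$\Psi(w)=\langle x,w\rangle-\Lambda H(w)-\sum_{r\in R}G_r(w).$$
This function is continuous and strictly concave, so it has a unique maximizer $w^*$ on $W$. We check below that $w^*$ is positive.

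**Algorithm 1 (Stationary-Bidding).** When item $e_t$ arrives with value vector $v$, put $\epsilon_t=1/t^2$ and do the following.

1. Update the sets $V_i$ and $R$. Choose a positive $\bar w\in W$ with $\|\bar w-w^*\|_1\le\epsilon_t/(8M)$ and $\Lambda|T_{\bar w}-T_{w^*}|\le\epsilon_t/4$ on $W$. (The choice $\bar w=w^*$ is allowed.)
2. Let $\rho(\alpha)=\max_iv_i/\pi_i(\bar w+\alpha)$. If $\rho(0)\le M$, put $s=\alpha=0$. Otherwise take $s,\alpha$ from Lemma 2. Let $\pi=\pi(\bar w+\alpha)$.
3. **Give $e_t$ to an agent $j$ maximizing $v_j/\pi_j$.**
4. Let $\tilde v=v$. If $\alpha>0$, pick an agent $i^*$ with $\pi_{i^*}\ge1/n$ and reset $\tilde v_{i^*}=2n$.
5. For each $i\ne j$, let $\mathbf 1_{ij}$ be the unit vector of the arc $(i,j)$, and define
$$d_i=\tilde v_i\mathbf1_{ij}-v_j\gamma^{ij}(\bar w+\alpha),\qquad L_i(w)=\langle d_i,w+\alpha\rangle.$$
Append $\Lambda T_{\bar w}+L_i-\epsilon_t$ to the list of the label $r_i=(i,j,\tilde v_i,v_j,s)$.

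In Step 4 we have $i^*\ne j$, because $v_{i^*}/\pi_{i^*}\le n<\theta_s$. We call $\bar w$ the *base* of $L_i$.

**Lemma 4.** *The functions created in Step 5 have the following properties.*

- *(a) $L_i(\bar w)\le0$ and $\|d_i\|_\infty\le2M$.*
- *(b) $\sum_{i\ne j}L_i(w)\ge\langle\Delta_j(v),w\rangle$ for all $w\in W$.*
- *(c) If $L,L'$ have the same label and bases $\bar w,\bar w'$, then for all $w\in W$,*
$$|L(w)-L'(w)|\le\Lambda\bigl(D(w,\bar w)+D(w,\bar w')\bigr).$$

*Proof.* (a) Some agent has $\pi_i\ge1/n$, so $-n\le\rho(\alpha)\le M$. Thus $|v_j|/\pi_j\le M$, and Lemma 3(a) gives $\|d_i\|_\infty\le2n+M\le2M$. It also gives
$$L_i(\bar w)=(\bar w_{ij}+\alpha)\bigl(\tilde v_i-\rho(\alpha)\pi_i\bigr)\le0.$$
For $i=i^*$, the inequality uses $\rho(\alpha)\ge2n^2$.

(b) By Lemma 3(b), $\sum_id_i=\Delta_j(\tilde v)\ge\Delta_j(v)$ entrywise. If $\alpha>0$, the entries of $\Delta_j(\tilde v)$ sum to at least $2n-(n-2)-(n-1)>0$. So the shift by $\alpha$ only increases $\sum_iL_i$.

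(c) Let the label be $(i,j,a,b,s)$, and let the two shifts be $\alpha\ge\alpha'$. Put $\kappa=\alpha-\alpha'$ and $\Sigma=D(w,\bar w)+D(w,\bar w')$.

Suppose $\kappa>0$. Then $s\ge1$, so both shifts came from Lemma 2, and $\alpha\in\{2\alpha',4\alpha',\dots,1\}$. By (2),
$$\frac b{\pi_j(\bar w+\alpha)}\ge\theta_s,\qquad\frac b{\pi_j(\bar w'+\alpha)}\le\theta_{s-1}.$$
Since $\ln(\theta_s/\theta_{s-1})\ge\delta/2$, Lemma 1(c) gives $\alpha\le16n^2\delta^{-2}D(\bar w,\bar w')$. In all cases, therefore, $\kappa\le32n^2\delta^{-2}\Sigma$.

By continuity we may assume that $w$ is positive. Let $F(w)=aw_{ij}-bf_{ij}(w)$. Lemma 3(c) and the bounds in (a) give
$$|L(w)-F(w+\alpha)|\le11nM\,D(w,\bar w),$$
$$|L'(w)-F(w+\alpha)|\le2Mn^2\kappa+11nM\,D(w+\alpha,\bar w'+\alpha').$$
The last $D$ is at most $2D(w,\bar w')+2n^2\kappa$. Hence $|L(w)-L'(w)|\le22nM\Sigma+23n^3M\kappa\le\Lambda\Sigma$. $\square$

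*Proof of Theorem 2.* By Lemma 4(a) for the earlier rounds, each $G_r$ increases at rate at most $2M$ in each coordinate. In round $t$, every $x_{lm}\ge-t$. The partial derivative of $-\Lambda H$ is $\Lambda(w_{lm}^{-1/2}-1)$. Consequently,
$$w^*_{lm}\ge\left(\frac{\Lambda}{\Lambda+t+2M|R|}\right)^2>0,\tag{7}$$
and the algorithm is well defined. The claim about positive values follows from Step 3.

**Envy.** Let $\Phi=\max_W\Psi$, which is initially $0$. Adding labels cannot increase $\Phi$, because $G_r\ge0$. We show that Steps 2–5 of round $t$ increase it by at most $2n\epsilon_t$. Below, $\Psi$, $\Phi$ and $G_r$ refer to the moment after Step 1.

First, each $G_{r_i}$ equals $\Lambda H$ near $w^*$. Step 1, Lemma 4(a) and (6) give $L_i(w^*)\le\epsilon_t/4$ and $\Lambda D(w^*,\bar w)\le\epsilon_t/4$. So $L_i(w)+\Lambda D(w,\bar w)\le\epsilon_t$ in a neighborhood of $w^*$ in $W$. Take a function appended to the list of $r_i$ in a round $t'<t$, with base $\bar w'$. In that neighborhood, (6) and Lemma 4(c) give
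$$\begin{aligned}
\Lambda T_{\bar w'}(w)+L'(w)-\epsilon_{t'}&\le\Lambda H(w)-\Lambda D(w,\bar w')+L'(w)-\epsilon_t\\
&\le\Lambda H(w)+L_i(w)+\Lambda D(w,\bar w)-\epsilon_t\ \le\ \Lambda H(w).
\end{aligned}$$

The $n-1$ labels $r_i$ are distinct, so $\Psi_0=\Psi+\sum_{i\ne j}G_{r_i}$ is concave. We have just shown that $\Psi_0-(n-1)\Lambda H$ has a local maximum of value $\Phi$ at $w^*$. Replacing $H$ by $T_{w^*}$ changes neither the value nor any directional derivative at $w^*$. By concavity,
$$\Psi_0-(n-1)\Lambda T_{w^*}\le\Phi\quad\text{on all of }W.$$

After Step 5, the new $G_{r_i}$ is at least $\Lambda T_{w^*}+L_i-2\epsilon_t$. So the new $\Psi(w)$ is at most
$$\Psi_0(w)+\langle\Delta_j(v),w\rangle-\sum_{i\ne j}\bigl(\Lambda T_{w^*}(w)+L_i(w)-2\epsilon_t\bigr)\le\Phi+2n\epsilon_t,$$
by Lemma 4(b).

Hence $\Phi\le2n\sum_tt^{-2}<4n$ at all times. On $W$, every $G_r$ is at most $\Lambda n^2+4Mn^2\le2\Lambda n^2$. Evaluating $\Psi$ at $\mathbf1_{ij}$ gives
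$$x_{ij}\le4n+2\Lambda n^2(|R|+1)=O(n^{23}k^2).$$

**Running time.** In round $t$, the function $\Psi$ is $\frac\Lambda2$-strongly concave and involves fewer than $nt$ stored affine functions. By (7), Step 1 only requires $w^*$ to an accuracy inverse polynomial in $n$ and $t$. The ellipsoid method for approximate convex minimization [12] provides this in polynomial time.

We may take the entries of $\bar w$ to be squares of rationals with $O(\log(nt))$ bits. The vectors $\pi$ and $\gamma^{ij}$ are then found by solving rational linear systems. In Step 2, the tree theorem gives $\rho(\alpha)\ge\rho(0)/2>4n^2$ whenever $\rho(0)>M$ and $\alpha\le\min\bar w_{lm}/(4n)$. So the search in Lemma 2 ends after $O(\log(nt))$ halvings. $\square$

The dependence on $k$ cannot be improved.

**Theorem 3.** *For all $n\ge2$ and $k\ge1$, there are sets $V_1,\dots,V_n\subset[\frac12,1]$ of size $k$ with the following property. If a deterministic online algorithm maintains a complete allocation with envy at most $B$ whenever $v_i(e)\in V_i$, then $B\ge k^2/6$. The same holds for chores with $v_i(e)\in-V_i$. In both cases, maintaining a complete EF$c$ allocation requires $c\ge k^2/6$.*

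*Proof.* Choose rational sets $V_1$ and $V_2=\dots=V_n$ such that the $k^2$ ratios $a/b$, with $a\in V_1$ and $b\in V_2$, are distinct. A good of type $(a,b)$ is worth $a$ to agent 1 and $b$ to all others. Let $X=\sum_{l\ne1}x_{1l}$ and $Y=\sum_{l\ne1}x_{l1}$. Both are at most $(n-1)B$.

Such a good changes $(X,Y)$ by $(n-1)(-a,b)$ if agent 1 receives it, and by $(a,-b)$ otherwise. It therefore preserves $X+\theta Y$ for $\theta=a/b$. By rationality, the set $F_\theta$ of histories maximizing $X+\theta Y$ is nonempty.

If we repeat type $(a,b)$ from a history in $F_\theta$, we stay in $F_\theta$. Agent 1 must eventually receive a good, since envy is bounded. So $Y$ varies by at least $(n-1)/2$ on $F_\theta$.

For $\theta<\theta'$, adding the two optimality inequalities shows that every value of $Y$ on $F_\theta$ is at most every value on $F_{\theta'}$. Thus $Y$ varies by at least $k^2(n-1)/2$ on the union of these sets.

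On $F_\theta$, comparison with the empty history gives $X+\theta Y\ge0$. Since $\theta\ge\frac12$, we get $-2(n-1)B\le Y\le(n-1)B$. Hence $3B\ge k^2/2$.

For chores, the changes in $(X,Y)$ are negated and the argument is the same. Finally, for these values EF$c$ implies envy at most $c$. $\square$

### 3.3 Additive Personalized $k$-valued Valuations with Arbitrary Values

A bound on envy does not by itself give EF$c$, since the items available for removal may be tiny. We therefore give each agent a reserve before a new value enters Algorithm 1.

**Theorem 4.** *For additive personalized $k$-valued valuations with arbitrary real values, a deterministic online algorithm that knows only $n$ maintains a complete EF$c$ allocation with $c=O(n^{25}k^4)$. It runs in polynomial time on rational inputs. For goods, discarding those worthless to all agents makes the allocation non-wasteful.*

*Proof.* Suppose first that $k$ is known. Let $B=O(n^{23}k^2)$ be an integer envy bound from Theorem 2, and put $C=nkB$. Initially, the only *ready* agent–value pairs are the pairs $(i,0)$.

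If an arriving item $e$ has a pair $(i,a)$ with $a=v_i(e)$ that is not ready, we *reserve* $e$ for one such pair.

- If $a>0$, the item goes to $i$. The pair becomes ready after $C$ items have been reserved for it.
- If $a<0$, the items reserved for the pair go to the agents other than $i$ in cyclic order. The pair becomes ready after $(n-1)C$ items.

All other items are *regular*. Let $\beta_i$ be the largest $|a|$ such that $(i,a)$ is ready. Regular items are passed to Algorithm 1 with values $v_i(e)/\beta_i$, where $0/0=0$. We start a fresh run of Algorithm 1 whenever a pair becomes ready.

Fix a round and agents $i\ne j$. The initial run sees only zeros, at most $nk$ runs follow it, and $\beta_i$ never decreases. So regular items contribute at most $C\beta_i$ to the envy of $i$ toward $j$.

Each pair puts at most $C$ reserved items into any bundle. Hence $A_i\cup A_j$ contains at most $2nkC$ reserved items. If $\beta_i=0$, remove all of them. Otherwise remove all but the following $C$:

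- if $(i,\beta_i)$ is ready, keep the items reserved for it, which lie in $A_i$;
- if not, $(i,-\beta_i)$ is ready, and we keep the $C$ items reserved for it that lie in $A_j$.

The kept items contribute $-C\beta_i$, so no envy remains. This gives $c=2n^2k^2B$.

If $k$ is unknown, use the guesses $1,2,4,\dots$. Start afresh with the next guess whenever an arriving item makes some agent exceed the current one. The union of the removal sets works for the whole allocation, and their size bounds form a geometric series.

Finally, every good that someone values positively, reserved or regular, goes to an agent who values it positively. $\square$

### 3.4 Submodular Valuations with $k$ Marginal Values

Now let each $v_i$ be monotone and submodular, with $v_i(\emptyset)=0$. When a good arrives, the algorithm learns its marginal value to each agent's current bundle.

**Corollary 1.** *Suppose that, for each $i$, the marginals $v_i(S\cup\{e\})-v_i(S)$ take at most $k$ distinct values. Then a deterministic online algorithm maintains a complete $\frac12$-EF$c$ allocation with $c=O(n^{25}k^4)$.*

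*Proof.* Let $u_i(e)$ be the marginal value of $e$ to $i$'s bundle when $e$ arrives. Run the algorithm of Theorem 4 on the additive valuations $u_i$. Telescoping gives $u_i(A_i)=v_i(A_i)$.

Take $X\subseteq A_j$ with $|X|\le c$ and $u_i(A_j\setminus X)\le u_i(A_i)$. Marginals only decrease as $A_i$ grows, so
$$v_i(A_j\setminus X)\le v_i\bigl(A_i\cup(A_j\setminus X)\bigr)\le v_i(A_i)+u_i(A_j\setminus X)\le2v_i(A_i).\qquad\square$$

## 4 Conclusion and Future Work

For additive agents with $k$ values each, polynomially many removals eliminate envy at every round, regardless of the values and of the horizon. Levels alone do not suffice for a deterministic algorithm.

Several questions remain. Our lower bound for numerical values does not grow with $n$, so we do not know whether any dependence on $n$ is needed. For EF$c$ with arbitrary magnitudes, the exponent of $k$ lies between $2$ and $4$. For ordinal algorithms, a gap remains between $k^{\Omega(\log n)}$ and $k^n$.
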